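# A short proof of the asymptotic normality of the $L_1$-error for Geffroy's estimate of Poisson point process boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This Note gives a short proof of the central limit theorem of Girard and Jacob for the $L_1$-error of Geffroy's estimate. The boundary is positive and $\alpha$-Lipschitzian, the Poisson process is homogeneous with intensity of order $n$, and the number of cells $k_n$ satisfies $k_n=o(n)$ and $n=O(k_n^{1+\alpha})$. The proof rests on one identity: beyond a bounded threshold, the rescaled error on each cell has exactly the tail of a truncated standard exponential variable.

**Key Words:** Boundary estimation, Poisson process, exponential distribution, central limit theorem.

## 1 Introduction.

Suppose that random points are observed in the region
$$D=\{(x,y)\in\mathbb R^2 \mid 0\le x\le 1,\ 0\le y\le f(x)\},$$
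and that the boundary $f$ is to be recovered. Geffroy [2] cut $D$ into vertical cells and estimated $f$, on each cell, by the height of the highest point. When the points form a homogeneous Poisson process, Girard and Jacob [6] proved that the $L_1$-error of this estimate is asymptotically normal, for a positive $\alpha$-Lipschitzian boundary and a suitable number $k_n$ of cells. We give a simpler proof of their theorem, which is stated in Section 2. The proof covers the rate-optimal choice $k_n^{1+\alpha}\asymp n$, and it needs only $k_n=o(n)$ where [6] assumes $k_n=o(n/\ln n)$.

Related limit theorems for the $L_1$-error concern Haar series estimates [5] and samples [3], the latter being treated by squeezing the sample between two Poisson processes. We have not had access to the full texts of these two papers, and our comparison of proofs is with [6].

The argument of [6] goes through nine estimates, arranged in three lemmas. Three moments of each cell maximum are expanded by successive integrations by parts. The expansions are transferred to the absolute error by splitting it into a signed part and an overshoot and bounding the mixed moments. A conditional variance is computed separately to rule out degeneracy. In Section 3 these steps are replaced by an exact formula for the tail of the absolute error itself. Integrating this formula controls all the moments at once, and the lower bound on the variance is read off from it.

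Several ingredients come from earlier work. The reduction to independent cells and the use of Lyapounov's theorem are those of [6], where the variance is also bounded below by looking at maxima that lie under the whole boundary of their cell. The exponential form of the distribution function of such maxima is well known; see [4, Lemma 1] and [6, (3.1)]. Girard and Menneteau [7, Lemma 1] integrate tails to control moments of rescaled cell maxima, in a regime corresponding to $n=o(k_n^{1+\alpha})$. Reiß and Selk [9, proof of Theorem 2.1] compare blockwise extremes with exponential variables. Our contribution is to apply the exponential formula directly to the absolute error, so that no moment of the maxima or of the overshoot is needed.

## 2 Main result.

Let $N_n$ be a Poisson point process on $D$ with constant intensity $nc_n$. Divide $[0,1]$ into $k_n$ disjoint intervals $I_{n,1},\dots,I_{n,k_n}$ of length $1/k_n$. Write $U_{n,r}$ for the largest ordinate of a point of $N_n$ in the cell
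$$D_{n,r}=\{(x,y)\in D\mid x\in I_{n,r}\},$$
with $U_{n,r}=0$ if the cell contains no point. Geffroy's estimate and its $L_1$-error are
$$\hat f_n(x)=U_{n,r}\quad (x\in I_{n,r}),\qquad \Delta_n=\int_0^1|\hat f_n(x)-f(x)|\,dx .$$
We work under the following conditions.

**(A1)** $f>0$ on $[0,1]$, and there are $L>0$ and $\alpha\in(0,1]$ such that $|f(x)-f(x')|\le L|x-x'|^\alpha$ for all $x,x'\in[0,1]$.

**(A2′)** $k_n\to\infty$, $k_n=o(n)$ and $n=O(k_n^{1+\alpha})$.

**(A3)** $c_n>0$ and $c_n\to c_\infty\in(0,\infty)$.

These are the hypotheses of [6], except that condition (A2) there has the stronger requirement $k_n=o(n/\ln n)$. The notation $u_n\asymp v_n$ means that $u_n/v_n$ is bounded away from $0$ and $\infty$ for large $n$.

**Theorem 1** *Assume* **(A1)**, **(A2′)** *and* **(A3)**, *and put $s_n=nc_n\,(\operatorname{Var}(\Delta_n)/k_n)^{1/2}$. Then $s_n\asymp1$ and*
$$T_n:=\frac{nc_n}{s_nk_n^{1/2}}\,\bigl(\Delta_n-E(\Delta_n)\bigr)\xrightarrow{d}N(0,1). \tag{2.1}$$
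*If moreover $n=o(k_n^{1+\alpha})$, then $s_n\to1$, and (2.1) holds with $s_n$ replaced by $1$.*

This contains both cases of [6, Theorem 1]. The explicit centering of [6, Corollary 1] follows from the same calculation.

**Corollary 1** *Assume* **(A1)**, **(A2′)**, **(A3)** *and $k_n=o(n/\ln n)$. Then*
$$\left|E(\Delta_n)-\frac{k_n}{nc_n}\right|=O\left(\frac{n}{k_n^{1+2\alpha}}\right). \tag{2.2}$$
*If in addition $n=o(k_n^{3/4+\alpha})$, then*
$$\frac{nc_n}{k_n^{1/2}}\left(\Delta_n-\frac{k_n}{nc_n}\right)\xrightarrow{d}N(0,1). \tag{2.3}$$

## 3 Proofs.

We use Lyapounov's theorem in the following form [1, Theorem 27.3]. For each $n$, let $S_n$ be a finite sum of independent variables $Z_{n,r}$ with finite third absolute moments, and suppose that $\operatorname{Var}(S_n)>0$. If
$$\rho_n:=\operatorname{Var}(S_n)^{-3/2}\sum_r E|Z_{n,r}-E(Z_{n,r})|^3\longrightarrow0,$$
then $(S_n-E(S_n))/\operatorname{Var}(S_n)^{1/2}\xrightarrow{d}N(0,1)$.

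Define
$$Z_{n,r}=nc_n\int_{I_{n,r}}|f(x)-U_{n,r}|\,dx,\qquad b_{n,r}=nc_n\int_{I_{n,r}}f(x)\,dx,\qquad \delta_n=\frac{Lnc_n}{k_n^{1+\alpha}} .$$
For fixed $n$, the $Z_{n,r}$ are bounded, and they are independent because the cells are disjoint. Their sum is $S_n=nc_n\Delta_n$. The assumptions give
$$\delta_n=O(1),\qquad b_{n,r}\ge b_n:=\frac{nc_n}{k_n}\min_{[0,1]}f\longrightarrow\infty .$$
From now on, $n$ is so large that $b_n>\delta_n+1$.

**Lemma 3.1** *For $1\le r\le k_n$,*
$$P(Z_{n,r}>t)=\begin{cases}e^{-t}&\text{if }\delta_n\le t<b_{n,r},\\ 0&\text{if }t\ge b_{n,r}.\end{cases}$$

**Proof:** We omit the subscripts. By **(A1)**, the oscillation of $f$ on $I$ is at most $Lk^{-\alpha}$. Compare $Z$ with the signed error
$$V=nc\int_I(f(x)-U)\,dx=b-\frac{nc}{k}\,U .$$
If $U\le\inf_If$, then $Z=V$. Otherwise $\inf_If<U\le\sup_If$, so that $|f-U|\le Lk^{-\alpha}$ on $I$ and $V\le Z\le\delta$. Hence, for every $t\ge\delta$,
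$$\{Z>t\}=\{V>t\}=\{U<u\},\qquad\text{where } u=\frac{k}{nc}(b-t).$$
If $t\ge b$, then $u\le0$ and this event is empty. If $\delta\le t<b$, then
$$0<u\le k\int_If(x)\,dx-Lk^{-\alpha}\le\inf_If .$$
In that case $U<u$ means that the process has no point in $\{(x,y)\mid x\in I,\ u\le y\le f(x)\}$. The number of points in this set is Poisson with mean $nc\int_I(f(x)-u)\,dx=t$, so it vanishes with probability $e^{-t}$. ∎

**Proof of Theorem 1.** For an integer $p\ge1$,
$$E(Z_{n,r}^p)-p!=\int_0^\infty pt^{p-1}\bigl(P(Z_{n,r}>t)-e^{-t}\bigr)\,dt .$$
For $0\le t\le\delta_n$, Lemma 3.1 and monotonicity place both $P(Z_{n,r}>t)$ and $e^{-t}$ in $[e^{-\delta_n},1]$, so they differ by at most $\delta_n$. For larger $t$, the lemma gives their difference exactly. Therefore
$$\max_r\,\bigl|E(Z_{n,r}^p)-p!\bigr|\le\delta_n^{p+1}+\int_{b_n}^\infty pt^{p-1}e^{-t}\,dt=\delta_n^{p+1}+o(1). \tag{3.1}$$

The lemma also shows that $Z_{n,r}$ has density $e^{-t}$ on $(\delta_n,\delta_n+1)$. For any real $a$, the integral of $(t-a)^2$ over an interval of length $1$ is at least $1/12$. Thus
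$$\operatorname{Var}(Z_{n,r})\ge\int_{\delta_n}^{\delta_n+1}\bigl(t-E(Z_{n,r})\bigr)^2e^{-t}\,dt\ge\frac{e^{-\delta_n-1}}{12}. \tag{3.2}$$

By independence, $s_n^2=k_n^{-1}\sum_r\operatorname{Var}(Z_{n,r})$. Since $\delta_n=O(1)$, (3.1) with $p=2$ and (3.2) give $s_n\asymp1$. Then (3.1) with $p=3$ gives
$$\rho_n\le\frac{8k_n\max_rE(Z_{n,r}^3)}{(k_ns_n^2)^{3/2}}=O(k_n^{-1/2}), \tag{3.3}$$
and Lyapounov's theorem proves (2.1).

Finally, if $n=o(k_n^{1+\alpha})$, then $\delta_n\to0$, and (3.1) with $p=1,2$ gives $\operatorname{Var}(Z_{n,r})\to2-1=1$ uniformly in $r$. Hence $s_n\to1$, and $s_n$ may be replaced by $1$ in (2.1). ∎

**Proof of Corollary 1.** Summing (3.1) with $p=1$ over the cells, we get
$$\left|E(\Delta_n)-\frac{k_n}{nc_n}\right|\le\frac{k_n}{nc_n}\bigl(\delta_n^2+e^{-b_n}\bigr).$$
The condition $k_n=o(n/\ln n)$ means that $b_n/\ln n\to\infty$, so $e^{-b_n}=o(n^{-2})$. Also $\delta_n\ge Lc_n/n$ as soon as $k_n\le n$. Hence $e^{-b_n}=o(\delta_n^2)$, and the bound is $O(k_n\delta_n^2/n)=O(n/k_n^{1+2\alpha})$. This is (2.2).

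After multiplication by $nc_n/k_n^{1/2}$, the bound becomes $O(n^2/k_n^{3/2+2\alpha})$, which tends to $0$ when $n=o(k_n^{3/4+\alpha})$. The last assertion of Theorem 1 applies in that case and yields (2.3). ∎

**Remark.** In the setting of Lyapounov's theorem, Esseen's inequality [8, Chapter V] bounds by $C\rho_n$ the uniform distance between the distribution function of the standardized sum and the standard normal distribution function $\Phi$, where $C$ is an absolute constant. Under **(A1)**, **(A2′)** and **(A3)**, and with the exact normalization $s_n$ of Theorem 1, (3.3) therefore also gives
$$\sup_{x\in\mathbb R}|P(T_n\le x)-\Phi(x)|=O(k_n^{-1/2}).$$

## References

[1] Billingsley, P. (1995) *Probability and Measure*, 3rd edition. Wiley, New York.

[2] Geffroy, J. (1964) Sur un problème d'estimation géométrique. *Publications de l'Institut de Statistique de l'Université de Paris*, **XIII**, 191–200.

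[3] Geffroy, J., Girard, S. and Jacob, P. (2006) Asymptotic normality of the $L_1$-error of a boundary estimator. *Journal of Nonparametric Statistics*, **18**(1), 21–31.

[4] Girard, S. and Jacob, P. (2003) Extreme values and Haar series estimates of point process boundaries. *Scandinavian Journal of Statistics*, **30**(2), 369–384. arXiv:1103.5947.

[5] Girard, S. and Jacob, P. (2004) On the asymptotic normality of the $L_1$-error for Haar series estimates of Poisson point processes boundaries. *Statistics and Probability Letters*, **66**, 81–90.

[6] Girard, S. and Jacob, P. (2005) Asymptotic normality of the $L_1$-error for Geffroy's estimate of Poisson point process boundaries. *Publications de l'Institut de Statistique de l'Université de Paris*, **XLIX**. HAL: hal-00383170.

[7] Girard, S. and Menneteau, L. (2005) Central limit theorems for smoothed extreme value estimates of Poisson point processes boundaries. *Journal of Statistical Planning and Inference*, **135**(2), 433–460. arXiv:1103.5884.

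[8] Petrov, V. V. (1975) *Sums of Independent Random Variables*. Springer-Verlag, Berlin.

[9] Reiß, M. and Selk, L. (2017) Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, **23**(2), 1022–1055. arXiv:1407.4229.
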